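\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\m}[1]{\mathsf{#1}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Polynomial Interpretations over the Subrings\\ of the Real Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Termination of a term rewrite system can be proved by interpreting its
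function symbols as polynomials over the natural, rational or real numbers.
Neurauter and Middeldorp showed that the reals subsume the rationals but not
the naturals. Working with their definitions and with finite systems, we
strengthen this result in two ways. First, no recursively enumerable set of
terminating systems contains all systems that are polynomially terminating
over the naturals. So the reals may be replaced by any sound termination
method whose proofs can be checked by an algorithm. Second, we characterize
the classes of subrings of the reals over which a system can be polynomially
terminating, and we realize each class by a single rule. The construction is
effective and extends to incremental proofs. It shows that polynomial
termination over the naturals is $\Sigma^0_2$-complete, even for single rules
that are polynomially terminating over the rationals. For string rewrite
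systems, in contrast, every subring subsumes the naturals. We prove that
polynomial termination of such systems is undecidable over each subring.
\end{abstract}

\section{Introduction}

A polynomial interpretation assigns polynomials to the function symbols of a
term rewrite system (TRS) in such a way that every rewrite step lowers the
value of a term. The method goes back to Lankford~\cite{L79}, who took values
in $\NN$. Dershowitz~\cite{D79} proposed real values.
Hofbauer~\cite{H01} and Lucas~\cite{L05} obtained well-foundedness over dense
domains by demanding a decrease of at least some fixed $\delta > 0$. Their
approach is usually applied to $\QQ$ and $\RR$, but it makes sense for every
subring of $\RR$.

How much does the choice of numbers matter? Lucas~\cite{L06} found TRSs that
can be handled over $\QQ$ but not over $\NN$, and over $\RR$ but not over
$\QQ$. Neurauter and Middeldorp~\cite{NM14} proved that polynomial termination
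over $\QQ$ implies polynomial termination over $\RR$. Their main theorem,
witnessed by a TRS with twelve rules, says that polynomial termination over
$\NN$ implies neither. They also gave a TRS that can be handled over $\NN$ and
$\RR$ but not over $\QQ$, and they carried these results over to incremental
proofs. Later work turned to decidability. Mitterwallner and
Middeldorp~\cite{MM22} showed that polynomial termination over $\NN$ is
undecidable, even for incrementally polynomially terminating TRSs.
Mitterwallner, Middeldorp and Thiemann~\cite{MMT24} proved undecidability for
one-rule TRSs over each of $\NN$, $\QQ$ and $\RR$, and for linear
interpretations over $\NN$.

This article contains three results, all about finite systems and all based on
the definitions of~\cite{NM14}.
\begin{enumerate}
\item
The main theorem of~\cite{NM14} remains true if polynomial termination over
$\RR$ is replaced by \emph{any} recursively enumerable (r.e.) sufficient
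condition for termination (Theorem~\ref{thm:enum}). This covers matrix
interpretations, path orders, the dependency pair framework with checkable
processors, and all their combinations.
\item
We determine the classes of subrings of $\RR$ over which a TRS can be
polynomially terminating (Theorems~\ref{thm:upper} and~\ref{thm:main}). The
members other than $\ZZ$ must be those in which some polynomial from an r.e.\
set of integer polynomials has a non-negative zero. There is no other
restriction, and one rule always suffices. The result is uniform. In
particular, for every $\Sigma^0_2$ set $A$ and all r.e.\ sets $B \subseteq C$,
one can compute from $n$ a rule that is polynomially terminating over $\NN$,
$\QQ$ and $\RR$ exactly if $n$ lies in $A$, $B$ and $C$, respectively. With two
rules, direct and incremental termination can be prescribed together
(Theorem~\ref{thm:inc}).
\item
For string rewrite systems (SRSs), polynomial termination over $\NN$
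\emph{does} imply polynomial termination over every subring. The triples
$(A,B,C)$ realized by SRSs are exactly the r.e.\ chains
$A \subseteq B \subseteq C$, and polynomial termination of SRSs is undecidable
over every subring (Theorem~\ref{thm:chain} and Corollary~\ref{cor:srs}).
\end{enumerate}
Figure~\ref{fig} shows the outcome for the three classical domains. To our
knowledge, neither the degree of unsolvability over $\NN$ nor the decidability
question for SRSs had been settled before.

\begin{figure}[tb]
\centering
\begin{tikzpicture}
\draw (0,0) rectangle (6.6,3.6);
\node[anchor=south west] at (0,0) {one-rule TRSs};
\draw (2.9,1.9) ellipse (2.4 and 1.15);
\draw (3.3,1.9) ellipse (1.4 and 0.7);
\draw (4.9,2.35) circle (1.0);
\node at (1.2,1.9) {$\RR$};
\node at (2.8,1.9) {$\QQ$};
\node at (5.35,2.8) {$\NN$};
\begin{scope}[xshift=7.2cm]
\draw (0,0) rectangle (6.6,3.6);
\node[anchor=south west] at (0,0) {SRSs};
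\draw (3.3,1.9) ellipse (2.7 and 1.25);
\draw (3.8,1.9) ellipse (1.8 and 0.9);
\draw (4.3,1.9) ellipse (0.9 and 0.55);
\node at (1.3,1.9) {$\RR$};
\node at (2.7,1.9) {$\QQ$};
\node at (4.3,1.9) {$\NN$};
\end{scope}
\end{tikzpicture}
\caption{Polynomial termination of single rules and of SRSs.}
\label{fig}
\end{figure}

Several ingredients are borrowed. Bounding degrees by a rule of the shape
$\m{f}(\m{g}(x)) \to \m{g}(\m{g}(\m{f}(x)))$ and recognizing $\NN$ by the
inequality $x^2 \geq x$ are ideas of~\cite{NM14}. From~\cite{MMT24} we take the
ideas of packing variable-disjoint constraints into one rule and of storing
natural numbers in degrees. The first result is in the spirit of the relative
undecidability theorems of Geser et al.~\cite{GMOZ02}. Our use of unknown
polynomials to hold unbounded amounts of data resembles work on Diophantine
sets over polynomial rings~\cite{De78,De10}.

The material is arranged as follows. Section~\ref{sect:prelim} fixes the
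definitions, and Section~\ref{sect:dense} derives the restrictions that every
TRS obeys. Section~\ref{sect:enum} proves the first result. The second is
proved in Section~\ref{sect:single} and extended to incremental proofs in
Section~\ref{sect:inc}. Section~\ref{sect:srs} treats string rewriting, and
Section~\ref{sect:concl} lists what remains open.

\section{Preliminaries}
\label{sect:prelim}

A \emph{ring} always means a subring of $\RR$ containing $1$. For a ring $D$ we
put $D_i = \{x \in D \mid x \geq i\}$. A ring $D \neq \ZZ$ contains some $c$
with $0 < c < 1$, and hence all integer multiples of the powers of $c$. So
$D_0$ is dense in $\RR_0$, and we call such a ring \emph{dense}.

\subsection*{Polynomials}

A ring $D$ \emph{solves} an integer polynomial if the polynomial has a zero
with all coordinates in $D_0$. It solves a set of integer polynomials if it
solves at least one member. The members may have different numbers of
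variables.

\begin{lem}
\label{lem:exist}
From an existential sentence $\varphi$ in the language of ordered rings one can
compute an integer polynomial that is solved by exactly those rings in which
$\varphi$ holds.
\end{lem}
\begin{proof}
Write each variable as a difference of two non-negative ones and remove
negations by trichotomy. Replace each atom $T > 0$ by $vT = 1 + w$ with new
non-negative variables $v$ and $w$. (If $T > 0$, every large natural number
serves as $v$.) Finally, express conjunctions of equations by sums of squares
and disjunctions by products.
\end{proof}

We use two classical theorems. The \emph{DPRM theorem}~\cite{M70} states that
for every r.e.\ set $W \subseteq \NN^k$ there is an integer polynomial $Q$ such
that $\vec{a} \in W$ if and only if $Q(\vec{a},\vec{z}) = 0$ for some tuple
$\vec{z}$ of natural numbers. After a shift, $\vec{z}$ may instead range over
the positive integers. \emph{Tarski's theorem}~\cite{BPR06} states that from a
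formula in the language of ordered rings one can compute a quantifier-free
formula that is equivalent to it over $\RR$. A set $A \subseteq \NN$ is
$\Sigma^0_2$ if $A = \{n \mid (n,a) \notin W \text{ for some } a \in \NN\}$ for
an r.e.\ set $W$.

\subsection*{Polynomial Interpretations}

We refer to~\cite{BN98} for term rewriting. All TRSs and signatures are finite.
A \emph{cycle} is a rewrite sequence $t \to^+ t$.

\begin{defi}
A \emph{polynomial interpretation over} a ring $D$ consists of a positive
$\delta \in D$, with $\delta = 1$ if $D = \ZZ$, and for every $k$-ary symbol
$f$ a polynomial $f_D \in D[x_1,\dots,x_k]$ that maps $D_0^k$ into $D_0$. The
polynomial induced by a term $t$ is denoted by $[t]$. The interpretation is
\begin{itemize}
\item
\emph{strictly monotone} if, on $D_0$, raising one argument of any $f_D$ by at
least $\delta$ raises the value by at least $\delta$,
\item
\emph{weakly monotone} if, on $D_0$, raising an argument never lowers the
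value,
\item
\emph{compatible} with a TRS $\cR$ if $[\ell] - [r] \geq \delta$ on $D_0$ for
all rules $\ell \to r$ of $\cR$, and \emph{weakly compatible} with $\cR$ if
$[\ell] \geq [r]$ on $D_0$ for all these rules.
\end{itemize}
A TRS is \emph{polynomially terminating over $D$} if some strictly monotone
interpretation over $D$ is compatible with it. For $D = \ZZ$ we say
``over $\NN$''.
\end{defi}

For $\NN$, $\QQ$ and $\RR$ these are the notions of~\cite{NM14}. They differ
from those of Lucas~\cite{L06}, who admits other subsets of $\RR$ as carriers.

\begin{lem}
\label{lem:basic}
Every strictly monotone interpretation over a ring $D$ has the following
properties.
\begin{enumerate}
\item[(a)]
If $x$ occurs in $t$ and the other variables are fixed in $D_0$, then $[t]$ is
a non-constant polynomial in $x$ with positive leading coefficient.
\item[(b)]
If $f$ is binary and $f_D(x,x)$ has degree one, then
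$f_D(x,y) = \alpha x + \beta y + \gamma$ with $\alpha, \beta \geq 1$ and
$\gamma \geq 0$.
\end{enumerate}
\end{lem}
\begin{proof}
By induction on $t$, raising $x$ by $\delta$ raises $[t]$ by at least $\delta$.
This gives (a). For (b), take an integer $N \geq \delta$. For all
$a, b \in \NN$ we have
\[
0 \leq f_D(a,b) \leq f_D(a+b+N,\,a+b+N) = O(a+b+1).
\]
Let $k$ be the total degree of $f_D$. Its homogeneous part of degree $k$ is
non-zero at some $(a,b) \in \NN^2$, so $|f_D(ja,jb)|$ grows like $j^k$. Hence
$k = 1$. The bounds on the coefficients follow by evaluating $f_D$ at $(0,0)$,
$(\delta,0)$ and $(0,\delta)$.
\end{proof}

\section{Polynomial Termination over Dense Rings vs.\ the Integers}
\label{sect:dense}

We begin with the restrictions that hold for all TRSs. They follow from the
continuity and quantifier elimination arguments of~\cite[Section~3]{NM14}. We
state them for sequences of TRSs, so that they also bound the complexity of the
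decision problems.

\begin{defi}
A \emph{listing} is a sequence $(\cP_n)_{n \in \NN}$ of sets of integer
polynomials such that $\{(n,T) \mid T \in \cP_n\}$ is r.e. A \emph{profile}
consists of a $\Sigma^0_2$ set $A$ and a listing $(\cP_n)$. It \emph{accepts} a
pair $(n,D)$ if either $D = \ZZ$ and $n \in A$, or $D$ is a dense ring that
solves $\cP_n$.
\end{defi}

\begin{thm}
\label{thm:upper}
For every computable sequence $(\cR_n)$ of TRSs there is a profile that accepts
$(n,D)$ if and only if $\cR_n$ is polynomially terminating over $D$.
\end{thm}
\begin{proof}
Fix $n$ and a bound $j$ on the degrees, and regard $\delta$ and the
coefficients $\vec{c}$ of the interpretation as parameters. Non-negativity,
strict monotonicity and compatibility amount to finitely many conditions
\begin{equation}
\label{eq:cond}
T(\vec{c},\delta,\vec{x}) \geq 0 \quad\text{for all $\vec{x}$ in $D_0$,}
\end{equation}
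where the integer polynomials $T$ are computable from $n$ and $j$. For
monotonicity one writes the increment as $\delta + h$ with $h \in D_0$. For
$D = \ZZ$, the existence of suitable $j$ and $\vec{c}$ is therefore a
$\Sigma^0_2$ property of $n$.

If $D$ is dense, continuity allows us to replace $D_0$ by $\RR_0$
in~\eqref{eq:cond}. Tarski's theorem turns the resulting conditions into a
quantifier-free formula $\psi_{n,j}(\vec{c},\delta)$ that does not depend on
$D$. Thus $\cR_n$ is polynomially terminating over $D$ if and only if $D$
satisfies $\exists \vec{c}\,\exists \delta\,(\delta > 0 \wedge \psi_{n,j})$ for
some $j$. Let $\cP_n$ consist of the polynomials that Lemma~\ref{lem:exist}
provides for these sentences.
\end{proof}

Rational zeros can be searched for, and the existence of non-negative real
zeros is decidable. Applying the theorem to an enumeration of all TRSs
therefore gives the following.

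\begin{cor}
\label{cor:re}
Polynomial termination over $\QQ$ and over $\RR$ are r.e.\ properties. \qed
\end{cor}

\section{Polynomial Termination over the Integers vs.\ Enumerable Criteria}
\label{sect:enum}

In this section we show that Corollary~\ref{cor:re} alone prevents the reals
from subsuming the naturals.

\subsection{Motivation}

It is well known that the DPRM theorem makes it undecidable whether a given
interpretation over $\NN$ is compatible with a given rule. This does not
suffice here, since some other method might prove termination of all the TRSs
involved. We need TRSs that fail to terminate whenever the interpretation
fails.

Let $p$ and $q$ be arithmetic terms. Suppose that one rule replaces $p$ by $q$,
and that other rules convert any term into any term of the same value. If $p$
and $q$ agree somewhere, we obtain a cycle. However, the conversions alone are
already cyclic. So we let each conversion step move one token from a supply to
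a store, and we let only the rule that replaces $p$ by $q$ return the store to
the supply. The total number of tokens is constant. If the interpretation
multiplies the value of the term by this number, then lowering the value by one
pays for a complete refill.

\subsection{Main Theorem}

An \emph{arithmetic term} is built from variables, the constant $\m{1}$ and the
binary symbols $\oplus$ and $\otimes$. Its \emph{value} $|t|$ is the polynomial
obtained by reading these symbols as $1$, $+$ and $\cdot$. Let $p$ and $q$ be
arithmetic terms with the same variables, none of which is $w$, $a$ or $v$. The
TRS $\cR(p,q)$ uses one more symbol $\m{G}$ and has eleven rules. Each of the
five equations $\langle s,t \rangle \sim \langle s',t' \rangle$ in
Table~\ref{tab:conv} contributes the two rules
\begin{align*}
\m{G}(s,t,\m{1} \oplus u,v) &\to \m{G}(s',t',u,\m{1} \oplus v), &
\m{G}(s',t',\m{1} \oplus u,v) &\to \m{G}(s,t,u,\m{1} \oplus v).
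\end{align*}
The last rule is
\begin{equation}
\label{eq:refill}
\m{G}(p \oplus w,a,\m{1},v) \to \m{G}(q \oplus w,a,v,\m{1}).
\end{equation}

\begin{table}[tb]
\centering
\fbox{\begin{minipage}{125mm}
\vspace{-1.5ex}
\begin{align}
\langle \m{1} \oplus w,\ a \rangle
&\sim \langle w,\ \m{1} \oplus a \rangle \label{c1} \\
\langle (x \oplus y) \oplus w,\ a \rangle
&\sim \langle x \oplus (y \oplus w),\ a \rangle \label{c2} \\
\langle (\m{1} \otimes z) \oplus w,\ a \rangle
&\sim \langle z \oplus w,\ a \rangle \label{c3} \\
\langle ((x \oplus y) \otimes z) \oplus w,\ a \rangle
&\sim \langle (x \otimes z) \oplus ((y \otimes z) \oplus w),\ a \rangle
\label{c4} \\
\langle ((x \otimes y) \otimes z) \oplus w,\ a \rangle
&\sim \langle (x \otimes (y \otimes z)) \oplus w,\ a \rangle \label{c5}
\end{align}
\end{minipage}}
\caption{The conversions of $\cR(p,q)$.}
\label{tab:conv}
\end{table}

\begin{lem}
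\label{lem:pt}
If $|p| > |q|$ for all positive integer arguments, then $\cR(p,q)$ is
polynomially terminating over $\NN$.
\end{lem}
\begin{proof}
We first take the positive integers as carrier. Interpret arithmetic terms by
their values and $\m{G}(w,a,u,v)$ by
\[
(w + a)(u + v) + u.
\]
On this carrier all four functions are strictly monotone. Each of the first ten
rules preserves the sum of the first two arguments and the sum of the last two,
and it lowers the third argument by one. So it lowers the value by one. For
rule~\eqref{eq:refill} the difference of the two sides is
$(|p| - |q|)(v+1) + 1 - v \geq 2$. Replacing each function $F(x_1,\dots,x_k)$
by $F(x_1+1,\dots,x_k+1) - 1$ moves the carrier to $\NN$.
\end{proof}

\begin{lem}
\label{lem:cycle}
If $|p| = |q|$ for some positive integer arguments, then $\cR(p,q)$ has a
cycle.
\end{lem}
\begin{proof}
All terms in this proof, except $p$ and $q$, are ground. Let $\sim^*$ be the
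equivalence relation on pairs of arithmetic terms generated by the instances of
\eqref{c1}--\eqref{c5}. We write $\m{1}^k \oplus a$ for
$\m{1} \oplus (\cdots (\m{1} \oplus a) \cdots)$ with $k$ leading ones. Call an
arithmetic term $t$ \emph{good} if
\[
\langle t \oplus w,\ a \rangle \sim^* \langle w,\ \m{1}^{|t|} \oplus a \rangle
\quad\text{for all $w$ and $a$.}
\]
We claim that $x \otimes z$ is good for all $x$ and all good $z$, and we use
induction on $x$. For $x = \m{1}$ apply~\eqref{c3}. For $x = x_1 \oplus x_2$,
both $x_1 \otimes z$ and $x_2 \otimes z$ are good by the induction hypothesis,
and we apply~\eqref{c4}. For $x = x_1 \otimes x_2$, the induction hypothesis
shows first that $x_2 \otimes z$ is good and then that
$x_1 \otimes (x_2 \otimes z)$ is good, and we apply~\eqref{c5}. A second
induction, using \eqref{c1}, \eqref{c2} and the claim, shows that every
arithmetic term is good.

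By assumption, some ground substitution turns $p$ and $q$ into terms $p'$ and
$q'$ of equal value. Both are good, so
$\langle q' \oplus \m{1},\m{1} \rangle \sim^*
\langle p' \oplus \m{1},\m{1} \rangle$, say in $k$ steps. With
$c = \m{1}^k \oplus \m{1}$ we obtain
\[
\m{G}(p' \oplus \m{1},\m{1},\m{1},c) \to
\m{G}(q' \oplus \m{1},\m{1},c,\m{1}) \to^k
\m{G}(p' \oplus \m{1},\m{1},\m{1},c). \qedhere
\]
\end{proof}

The two lemmata yield our first result.

\begin{thm}
\label{thm:enum}
Let $\mathcal{M}$ be an r.e.\ set of terminating TRSs or, more generally, of
TRSs without cycles. Then infinitely many TRSs with eleven rules are
polynomially terminating over $\NN$ but do not belong to $\mathcal{M}$.
\end{thm}
\begin{proof}
Let $W \subseteq \NN$ be r.e.\ but not recursive. Choose $Q$ such that
$n \in W$ if and only if $Q(n,z_1,\dots,z_k) = 0$ for some positive integers
$z_1,\dots,z_k$. Given $n$, write $Q(n,\vec{z})^2$ as a difference of two
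polynomials with natural coefficients and add $1 + z_1 + \dots + z_k$ to both.
In this way we compute arithmetic terms $p_n$ and $q_n$ with the same variables
such that $|p_n| - |q_n| = Q(n,\vec{z})^2$. Put $\cR_n = \cR(p_n,q_n)$.

If $n \in W$, then $\cR_n$ has a cycle by Lemma~\ref{lem:cycle}. If
$n \notin W$, then $\cR_n$ is polynomially terminating over $\NN$ by
Lemma~\ref{lem:pt}. Suppose that $\mathcal{M}$ misses only finitely many TRSs
of the second kind. Adding them gives an r.e.\ set $\mathcal{M}'$ with
$\NN \setminus W = \{n \mid \cR_n \in \mathcal{M}'\}$. Then $W$ is recursive, a
contradiction.
\end{proof}

\begin{rem}
By Corollary~\ref{cor:re}, the main theorem of~\cite{NM14} is a special case.
One may equally take for $\mathcal{M}$ the TRSs having a proof that a given
sound certifier accepts. If ZFC is consistent, one may even take the TRSs whose
termination is provable in ZFC, because ZFC can verify any cycle.
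\end{rem}

\section{Polynomial Termination of Single Rules over Arbitrary Rings}
\label{sect:single}

We now prove the converse of Theorem~\ref{thm:upper}, using TRSs with only one
rule.

\subsection{Motivation}

Suppose that several variable-disjoint inequalities $\ell_i \geq r_i$ are added
up to form one rule. The rule then only tells us that each $\ell_i - r_i$ is
bounded from below. This loss can be repaired, because
\[
(\ell_i + y)^2 - (r_i + y)^2 = (\ell_i - r_i)(\ell_i + r_i + 2y)
\]
is bounded from below, as $y$ grows, only if $\ell_i \geq r_i$. So one rule can
enforce any finite set of exact inequalities, provided that it also forces one
symbol to be linear and another to be non-linear.

Exact inequalities allow us to define addition and multiplication. After that,
further function symbols act as unknown polynomials. One difficulty remains.
The members of $\cP_n$ have unboundedly many variables, whereas a rule has
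finitely many symbols. We therefore store a whole solution in the coefficients
of one unknown polynomial.

\subsection{From Constraints to a Rule}

A \emph{constraint} $\ell \succeq r$ is a pair of terms such that every
variable of $r$ occurs in $\ell$. An interpretation \emph{satisfies} it if
$[\ell] \geq [r]$ on $D_0$. We write $\ell \approx r$ for the two constraints
$\ell \succeq r$ and $r \succeq \ell$. We use constants $\m{0}$ and $\m{1}$, a
unary symbol $\m{f}$ and a binary symbol $\oplus$, which associates to the
right. The term $t \oplus t$ is abbreviated to $\m{d}(t)$.

Let $\cE$ be a list of constraints
$\ell_1 \succeq r_1, \dots, \ell_k \succeq r_k$ whose first two members are
\begin{equation}
\label{eq:base}
\m{f}(\m{d}(x)) \succeq \m{d}(\m{d}(\m{f}(x)))
\qquad\text{and}\qquad
\m{1} \succeq \m{0}.
\end{equation}
Rename the constraints apart and take fresh variables $y_1,\dots,y_k$. The rule
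$\rho(\cE)$ is
\[
\m{f}(\ell_1 \oplus y_1) \oplus \dots \oplus \m{f}(\ell_k \oplus y_k)
\;\to\;
\m{f}(r_1 \oplus y_1) \oplus \dots \oplus \m{f}(r_k \oplus y_k).
\]
An interpretation is \emph{standard} if $\delta = 1$, $\m{0}_D = 0$,
$\m{1}_D = 1$, $\m{f}_D(x) = x^2$ and $[x \oplus y] = x + y$. These functions
are strictly and weakly monotone, and they satisfy~\eqref{eq:base}.

\begin{lem}
\label{lem:std}
A standard interpretation that satisfies $\cE$ is compatible with $\rho(\cE)$.
\end{lem}
\begin{proof}
Every difference $([\ell_i] + y_i)^2 - ([r_i] + y_i)^2$ is non-negative, and
the second one is $1 + 2y_2 \geq 1$.
\end{proof}

\begin{lem}
\label{lem:pack}
A strictly monotone interpretation that is weakly compatible with $\rho(\cE)$
satisfies $\cE$. Moreover, $[x \oplus y] = \alpha x + \beta y + \gamma$ with
$\alpha,\beta \geq 1$ and $\gamma \geq 0$.
\end{lem}
\begin{proof}
Write the rule as
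$\m{f}(\ell_1 \oplus y_1) \oplus L \to \m{f}(r_1 \oplus y_1) \oplus R$, and let
$x$ be the variable of $\ell_1$. By Lemma~\ref{lem:basic}(a), the polynomial
$[\m{f}(z \oplus y) \oplus w]$ has some degree $N \geq 1$ in $z$. Let
$c(y,w) \neq 0$ be the coefficient of $z^N$. The terms $L$ and $R$ contain
$y_2$ but neither $x$ nor $y_1$. So $[L]$ and $[R]$ each take infinitely many
values independently of $y_1$, and hence $c(y_1,[L])$ and $c(y_1,[R])$ are
non-zero polynomials. Fix natural numbers for all variables except $x$ such
that their product does not vanish.

The two sides of the rule are now polynomials in $x$ with positive leading
coefficients and with degrees $N \deg [\ell_1]$ and $N \deg [r_1]$. Weak
compatibility gives
\[
\deg \m{f}_D \cdot \deg [\m{d}(x)] \geq \deg \m{f}_D \cdot (\deg [\m{d}(x)])^2.
\]
All degrees are positive, so $\deg [\m{d}(x)] = 1$. Lemma~\ref{lem:basic}(b)
yields the second claim.

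With all variables free again, the difference of the two sides of the rule is
therefore a linear combination, with positive coefficients, of the polynomials
\[
\Delta_i = \m{f}_D(\alpha[\ell_i] + \beta y_i + \gamma)
- \m{f}_D(\alpha[r_i] + \beta y_i + \gamma).
\]
These have pairwise disjoint variables. Setting the variables of the others to
zero, we see that each $\Delta_i$ is bounded from below on $D_0$.

Let $ax^M$ be the leading term of $\m{f}_D$, so that $a > 0$, and put
$\lambda = \alpha + \beta \geq 2$. If $M = 1$, then $\Delta_1$ is linear in $x$
with slope $a^2\alpha(\lambda - \lambda^2) < 0$, which is impossible. Hence
$M \geq 2$. Finally, suppose that $[\ell_i] < [r_i]$ at some point over $D_0$.
At this point $\Delta_i$ is a polynomial in $y_i$ with leading term
\[
M a \alpha \beta^{M-1} ([\ell_i] - [r_i])\, y_i^{M-1}.
\]
So it tends to $-\infty$, a contradiction.
\end{proof}

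This already gives a short one-rule witness for the main theorem
of~\cite{NM14}.

\begin{exa}
Let $\cE$ consist of~\eqref{eq:base}, $\m{0} \succeq \m{d}(\m{0})$ and
$\m{f}(z) \succeq z$. Then $\rho(\cE)$ is the rule
\begin{multline*}
\m{f}(\m{f}(\m{d}(x)) \oplus y_1) \oplus \m{f}(\m{1} \oplus y_2) \oplus
\m{f}(\m{0} \oplus y_3) \oplus \m{f}(\m{f}(z) \oplus y_4) \\
\to\;
\m{f}(\m{d}(\m{d}(\m{f}(x))) \oplus y_1) \oplus \m{f}(\m{0} \oplus y_2) \oplus
\m{f}(\m{d}(\m{0}) \oplus y_3) \oplus \m{f}(z \oplus y_4).
\end{multline*}
It is polynomially terminating over $\NN$ by Lemma~\ref{lem:std}. Suppose that
it is polynomially terminating over a dense ring $D$. By Lemma~\ref{lem:pack},
$\cE$ is satisfied and $[\m{d}(x)] = \lambda x + \gamma$ with $\lambda \geq 2$.
The third constraint forces $\gamma = 0$. Hence
$\m{f}_D(\lambda x) \geq \lambda^2 \m{f}_D(x)$ and $\m{f}_D(x) \geq x$ hold on
$D_0$, and by continuity on $\RR_0$. But then
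$\m{f}_D(1) \geq \lambda^{2j}\m{f}_D(\lambda^{-j}) \geq \lambda^j$ for all
$j \in \NN$, which is absurd.
\end{exa}

\subsection{Specifications}

\begin{defi}
An \emph{expression} is built from variables and the number $1$ by $+$, $-$,
$\cdot$ and applications $F(e_1,\dots,e_k)$ of \emph{unknowns}. Each unknown
has an arity $k \geq 0$ and is declared either \emph{integral} or
\emph{fractional}. A \emph{specification} is a finite set of conditions
$e \geq 0$. A \emph{solution over} a ring $D$ assigns a $k$-variate polynomial
to each $k$-ary unknown such that all conditions hold for all values of the
variables in $D_0$. The coefficients must lie in $D$ for integral unknowns and
in the field of fractions of $D$ for fractional ones.
\end{defi}

Unknowns are integral unless stated otherwise, and those of arity zero are
called \emph{constants}. We freely write integers, inequalities and equations.
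Since $D_0$ is infinite, an equation expresses an identity of polynomials.

\begin{lem}
\label{lem:spec}
From a specification $\Sigma$ one can compute a rule $\rho_\Sigma$ such that
the following statements hold for every ring $D$.
\begin{enumerate}
\item[(a)]
Every solution of $\Sigma$ over $D$ gives a strictly and weakly monotone
interpretation over $D$, with $\delta = 1$, that is compatible with
$\rho_\Sigma$.
\item[(b)]
Every strictly monotone interpretation over $D$ that is weakly compatible with
$\rho_\Sigma$ gives a solution of $\Sigma$ over $D$.
\end{enumerate}
For each integral constant $b$ of $\Sigma$ the signature contains constants
$b^+$ and $b^-$. The value of $b$ equals $[b^+] - [b^-]$ in (a), and it is a
positive multiple of $[b^+] - [b^-]$ in (b).
\end{lem}
\begin{proof}
We first simplify $\Sigma$ in two steps. Neither step affects solvability or
the possible values of the original integral unknowns.

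Consider an innermost application $F(e_1,\dots,e_k)$ among those whose
arguments are not all variables, and let $\vec{x}$ list its variables. Replace
it by $G(\vec{x})$ and add the equation
\[
F(y_1,\dots,y_k) - G(\vec{x}) = \sum_{j=1}^k (y_j - e_j)\,H_j(\vec{x},\vec{y})
\]
with fresh variables $y_j$ and fresh fractional unknowns $G$ and $H_j$.
Substituting $e_j$ for $y_j$ shows that this equation implies
$G(\vec{x}) = F(e_1,\dots,e_k)$. Conversely, for this $G$ suitable $H_j$ exist,
because $F(\vec{y}) - F(\vec{e})$ lies in the ideal generated by the
$y_j - e_j$. After finitely many such steps, unknowns are applied to variables
only.

Next take a fresh integral constant $q$ and replace each fractional unknown $F$
by $F'/q$ with $F'$ integral. Multiply the conditions by a power of $q$ that
clears the denominators, and add $q \geq 1$. This is correct because finitely
many fractions over $D$ have a common denominator in $D_1$. Now all unknowns
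are integral.

We extend the signature by a binary symbol $\m{m}$ and, for each unknown $F$,
by symbols $F^+$ and $F^-$ of the same arity. Each expression $e$ is translated
into two terms $e^+$ and $e^-$ with the same variables:
\begin{gather*}
x^+ = \m{d}(x) \qquad x^- = x \qquad 1^+ = \m{1} \qquad 1^- = \m{0} \qquad
F(\vec{x})^\pm = F^\pm(\vec{x}) \\
(e_1 + e_2)^\pm = e_1^\pm \oplus e_2^\pm \qquad
(e_1 - e_2)^\pm = e_1^\pm \oplus e_2^\mp \\
(e_1 \cdot e_2)^\pm = \m{m}(e_1^+,e_2^\pm) \oplus \m{m}(e_1^-,e_2^\mp)
\end{gather*}
Suppose that $\m{0}$, $\m{1}$, $\oplus$ and $\m{m}$ denote $0$, $1$, $x + y$
and $xy + x + y$, and that every unknown $F$ has the value $F^+_D - F^-_D$.
Then an induction on $e$ shows
\begin{equation}
\label{eq:diff}
[e^+] - [e^-] = e.
\end{equation}
In the case of a product, the linear parts of $\m{m}$ cancel.

Let $\cE$ consist of~\eqref{eq:base}, the constraints in Table~\ref{tab:ring},
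and $e^+ \succeq e^-$ for each condition $e \geq 0$. We put
$\rho_\Sigma = \rho(\cE)$.

\begin{table}[tb]
\centering
\fbox{\begin{minipage}{110mm}
\vspace{-1.5ex}
\begin{align}
x \oplus \m{0} &\approx x \label{a1} \\
\m{0} \oplus x &\approx x \label{a2} \\
\m{m}(x,y) &\approx \m{m}(y,x) \label{a3} \\
\m{m}(x \oplus y,z) \oplus z &\approx \m{m}(x,z) \oplus \m{m}(y,z)
\label{a4} \\
\m{m}(\m{1},x) &\approx \m{1} \oplus \m{d}(x) \label{a5}
\end{align}
\end{minipage}}
\caption{Constraints for addition and multiplication.}
\label{tab:ring}
\end{table}

For (a), write the value of each $k$-ary unknown $F$ as $F_1 - F_2$, where
$F_1$ and $F_2$ have coefficients in $D_0$. Take the standard interpretation
with
\[
\m{m}_D = xy + x + y, \qquad
F^+_D = F_1 + x_1 + \dots + x_k, \qquad
F^-_D = F_2 + x_1 + \dots + x_k.
\]
These polynomials have non-negative coefficients, and each argument occurs as a
monomial with coefficient at least one. So the interpretation is strictly and
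weakly monotone. It satisfies \eqref{a1}--\eqref{a5} by direct calculation and
the constraints $e^+ \succeq e^-$ by~\eqref{eq:diff}. Now apply
Lemma~\ref{lem:std}.

For (b), Lemma~\ref{lem:pack} shows that $\cE$ is satisfied and that $\oplus$
is linear. From \eqref{a1} and \eqref{a2} we get $[x \oplus y] = x + y$ and
$\m{0}_D = 0$. By \eqref{a3} and \eqref{a4}, the polynomial
$\m{m}_D(x,y) - x - y$ is additive in each argument. Hence it equals
$\kappa xy$ for some $\kappa \in D$. With $u = \m{1}_D \in D_0$,
constraint~\eqref{a5} gives $\kappa u = 1$. In particular $\kappa > 0$. Replace
the interpretation $g_D(\vec{x})$ of every symbol $g$ by
$\kappa\, g_D(u\vec{x})$. The coefficients stay in $D$, and each $[t](\vec{x})$
turns into $\kappa\,[t](u\vec{x})$, so all constraints remain satisfied. Now
$\m{0}$, $\m{1}$, $\oplus$ and $\m{m}$ denote $0$, $1$, $x+y$ and $xy+x+y$.
By~\eqref{eq:diff}, the rescaled differences $F^+_D - F^-_D$ form a solution.
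\end{proof}

\subsection{Main Theorem}

It remains to describe profiles by specifications. We first define $\NN$ inside
an arbitrary ring, using the recurrence of the falling factorial. For a
constant $k$ and a unary unknown $P$, let $\mathrm{Nat}(k,P)$ consist of the
conditions
\[
k \geq 0, \qquad P(k+1) \geq 1, \qquad (x-k)\,P(x+1) = (x+1)\,P(x).
\]

\begin{lem}
\label{lem:nat}
Over every ring, the values of $k$ in the solutions of $\mathrm{Nat}(k,P)$ are
exactly the natural numbers. In each solution, $P$ is a non-zero scalar
multiple of $P_k = x(x-1)\cdots(x-k)$.
\end{lem}
\begin{proof}
For $k \in \NN$ the polynomial $P_k$ satisfies the conditions. Conversely, in a
solution $P$ is non-zero, say $P = ax^N + bx^{N-1} + \cdots$ with $a \neq 0$
(and $b = 0$ if $N = 0$). Comparing the coefficients of $x^N$ in the equation
gives $Na + b - ka = a + b$. So $k = N - 1$ is a non-negative integer. The
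rational function $P/P_k$ has period one and is therefore constant.
\end{proof}

\begin{lem}
\label{lem:listing}
For every listing $(\cP_n)$ there is a computable sequence of specifications
whose $n$-th member has a solution over a ring $D$ if and only if $D$ solves
$\cP_n$.
\end{lem}
\begin{proof}
An \emph{elementary system} is given by a number $k \geq 1$ and four maps
$\pi_1,\dots,\pi_4$ from $\{0,\dots,k\}$ to itself. It asks for
$c_0,\dots,c_k \in D_0$ such that
\[
c_0 = 0, \qquad c_1 = 1, \qquad
c_{\pi_1(i)}\,c_{\pi_2(i)} + c_{\pi_3(i)} = c_{\pi_4(i)}
\quad (0 \leq i \leq k).
\]
From an integer polynomial $T$ we compute an elementary system that is solvable
over exactly the rings that solve $T$. To do so, write $T = 0$ as an equation
without subtraction and name all its subterms. Express products, sums and the
final equation in the forms $c\,c' + 0 = c''$, $c \cdot 1 + c' = c''$ and
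$0 \cdot 0 + c = c'$. Then pad with unused names or with copies of
$0 \cdot 0 + 0 = 0$.

The \emph{code} of an elementary system is $(k,a_1,\dots,a_4)$, where
$a_j = \sum_{i=0}^k \pi_j(i)(k+1)^i$. Let $W$ consist of the tuples
$(n,k,\vec{a})$ such that $(k,\vec{a})$ is the code of the system computed from
some $T \in \cP_n$. This set is r.e., so the DPRM theorem provides a polynomial
$Q(n,k,\vec{a},\vec{z})$ for it.

The $n$-th specification has constants $k$, $\vec{a}$ and $\vec{z}$. It
contains $\mathrm{Nat}(k,P)$, a copy of $\mathrm{Nat}$ with its own unary
unknown for each of the other constants, and the equation
$Q(n,k,\vec{a},\vec{z}) = 0$. By Lemma~\ref{lem:nat}, these conditions express
$(n,k,\vec{a}) \in W$.

We write $e \equiv 0$ for $e = P(x)H(x,y)$ with a fresh fractional unknown $H$.
The roots of $P$ are $0,\dots,k$ and they are simple. So such an $H$ exists if
and only if $e$ vanishes, identically in $y$, for $x = 0,\dots,k$. Take an
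integral unknown $F$ and fractional unknowns $G, S_1,\dots,S_4$, and abbreviate
\[
A_j(x) = S_j(x) - (k+1)\,S_j(x+1), \qquad C(e) = G(e,0).
\]
The remaining conditions are, for $j = 1,\dots,4$,
\begin{gather}
S_j(0) = a_j, \qquad S_j(k+1) = 0, \qquad P(A_j(x)) \equiv 0, \label{s1} \\
G(0,y) = F(y), \qquad G(x,y) - C(x) - y\,G(x+1,y) \equiv 0, \qquad
C(x) \geq 0, \label{s2} \\
C(0) = 0, \quad C(1) = 1, \quad
C(A_1(x))\,C(A_2(x)) + C(A_3(x)) - C(A_4(x)) \equiv 0. \label{s3}
\end{gather}

Suppose that we have a solution over $D$. Then $(k,\vec{a})$ is the code of the
system $\pi_1,\dots,\pi_4$ of some $T \in \cP_n$. By~\eqref{s1}, the numbers
$A_j(0),\dots,A_j(k)$ lie in $\{0,\dots,k\}$, and the sum
$\sum_{i=0}^k A_j(i)(k+1)^i$ telescopes to $a_j$. Digits in base $k+1$ are
unique, so $A_j(i) = \pi_j(i)$. Unfolding~\eqref{s2} gives
\[
F(y) = \sum_{i=0}^k C(i)\,y^i + y^{k+1}\,G(k+1,y).
\]
Thus $C(0),\dots,C(k)$ are coefficients of $F$, and so they lie in $D$. They
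are non-negative by~\eqref{s2}, and they solve the elementary system
by~\eqref{s3}. Hence $D$ solves $T$.

Conversely, let $c_0,\dots,c_k \in D_0$ solve the system of some $T \in \cP_n$.
Take its code for $(k,\vec{a})$ and choose $\vec{z}$ accordingly. By
interpolation there are $S_j \in \QQ[x]$ with
$S_j(i) = \sum_{l=i}^k \pi_j(l)(k+1)^{l-i}$ for $0 \leq i \leq k+1$. Let
$L_0,\dots,L_{k+1} \in \QQ[x]$ be the Lagrange polynomials for the nodes
$0,\dots,k+1$, and put
\[
F(y) = \sum_{i=0}^k c_i y^i, \qquad
G(x,y) = \sum_{i=0}^k L_i(x)^2 \sum_{l=i}^k c_l\, y^{l-i}.
\]
Then $C(x) = \sum_{i=0}^k c_i L_i(x)^2 \geq 0$ and $G(0,y) = F(y)$. For
$0 \leq i \leq k$ we have $A_j(i) = \pi_j(i)$, $C(i) = c_i$ and
$G(i,y) = c_i + y\,G(i+1,y)$. So \eqref{s1}--\eqref{s3} can be satisfied.
\end{proof}

Let $\Sigma$ and $\Sigma'$ be specifications, with their unknowns renamed
apart. Their \emph{disjunction} $\Sigma \vee \Sigma'$ has a fresh constant $b$,
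the \emph{selector}. It consists of $b(1-b) = 0$, of $b \cdot e \geq 0$ for
each condition $e \geq 0$ of $\Sigma$, and of $(1-b) \cdot e \geq 0$ for each
condition $e \geq 0$ of $\Sigma'$. It has a solution with $b = 1$ exactly if
$\Sigma$ has a solution, and one with $b = 0$ exactly if $\Sigma'$ has a
solution.

\begin{lem}
\label{lem:profile}
For every profile there is a computable sequence $(\Sigma_n)$ of specifications
such that $\Sigma_n$ has a solution over $D$ if and only if the profile accepts
$(n,D)$.
\end{lem}
\begin{proof}
Let the profile consist of $A$ and $(\cP_n)$. By the DPRM theorem there is a
polynomial $Q$ such that $n \in A$ if and only if, for some $a \in \NN$, we
have $Q(n,a,\vec{x}) \neq 0$ for all $\vec{x}$ in $\NN$. Consider the
specification
\[
y^2 \geq y, \qquad a \geq 0, \qquad Q(n,a,\vec{x})^2 \geq 1
\]
with a constant $a$ and variables $y$ and $\vec{x}$. Its first condition fails
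in every dense ring. So it has a solution over $D$ if and only if $D = \ZZ$ and
$n \in A$.

Next add the conditions $c' \geq 0$ and $c'c(1-c) \geq 1$, with fresh constants
$c$ and $c'$, to the $n$-th specification of Lemma~\ref{lem:listing}. They can
be satisfied exactly if $D$ has an element strictly between $0$ and $1$. So the
result has a solution over $D$ if and only if $D$ is dense and solves $\cP_n$.
Let $\Sigma_n$ be the disjunction of the two specifications.
\end{proof}

Lemmata~\ref{lem:spec} and~\ref{lem:profile} together give our second result.

\begin{thm}
\label{thm:main}
For every profile there is a computable sequence $(\cR_n)$ of one-rule TRSs
such that, for all $n$ and all rings $D$, the TRS $\cR_n$ is polynomially
terminating over $D$ if and only if the profile accepts $(n,D)$. \qed
\end{thm}

By Theorem~\ref{thm:upper} no other behavior is possible, however many rules
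are allowed. We spell out the consequences.

\begin{cor}
\label{cor:class}
For a class $\mathcal{C}$ of rings the following statements are equivalent.
\begin{enumerate}
\item[(a)]
Some TRS is polynomially terminating over exactly the rings in $\mathcal{C}$.
\item[(b)]
Some one-rule TRS is polynomially terminating over exactly the rings in
$\mathcal{C}$.
\item[(c)]
There is an r.e.\ set $\cP$ of integer polynomials such that a dense ring
belongs to $\mathcal{C}$ if and only if it solves $\cP$.
\end{enumerate}
Moreover, a rule as in (b) can be computed from a TRS as in (a).
\end{cor}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:main} to constant sequences. For
the last claim, apply them to an enumeration of all TRSs.
\end{proof}

\begin{cor}
Let $D$ and $E$ be distinct rings. Polynomial termination over $D$ implies
polynomial termination over $E$ if and only if both rings are dense and $E$
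solves every integer polynomial that $D$ solves. If $D$ is dense and consists
of algebraic numbers, this is equivalent to $D \subseteq E$. Whenever the
implication fails, it fails for a one-rule TRS.
\end{cor}
\begin{proof}
The condition is sufficient by Theorem~\ref{thm:upper}. For necessity, apply
Corollary~\ref{cor:class} to $\{\ZZ\}$, to the class of all dense rings, and to
the class of dense rings that solve a given polynomial. Finally, a real
algebraic number is defined by its minimal polynomial and an isolating interval
with rational endpoints. By Lemma~\ref{lem:exist}, the rings containing it are
therefore those that solve a certain polynomial.
\end{proof}

The \emph{index sets} of a sequence $(\cR_n)$ are the sets $A$, $B$ and $C$ of
those $n$ for which $\cR_n$ is polynomially terminating over $\NN$, $\QQ$ and
$\RR$, respectively.

\begin{cor}
\label{cor:triple}
Three sets $A, B, C \subseteq \NN$ are the index sets of a computable sequence
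of TRSs if and only if $A$ is $\Sigma^0_2$, both $B$ and $C$ are r.e., and
$B \subseteq C$. One-rule TRSs always suffice. In particular, polynomial
termination over $\NN$ is $\Sigma^0_2$-complete, even for one-rule TRSs that
are polynomially terminating over $\QQ$.
\end{cor}
\begin{proof}
Necessity follows from Theorem~\ref{thm:upper} and Corollary~\ref{cor:re}. For
sufficiency, put $2x - 1$ into $\cP_n$ if $n \in B$, put $x^2 - 2$ into $\cP_n$
if $n \in C$, and apply Theorem~\ref{thm:main}. For the last claim, take a
$\Sigma^0_2$-complete set $A$ and $B = C = \NN$.
\end{proof}

\section{Incremental Polynomial Termination}
\label{sect:inc}

Following~\cite[Section~6]{NM14}, we call a TRS $\cR$ \emph{incrementally
polynomially terminating over $D$} in two cases. Either it is polynomially
terminating over $D$. Or some strictly and weakly monotone interpretation over
$D$ is weakly compatible with $\cR$ and compatible with a non-empty proper
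subset $\cS$, and $\cR \setminus \cS$ is incrementally polynomially terminating
over $D$.

\begin{lem}
\label{lem:incupper}
Theorem~\ref{thm:upper} also holds for incremental polynomial termination.
\end{lem}
\begin{proof}
There are finitely many ways to divide the rules into successive steps. For
each of them and each degree bound, the requirements on the interpretations
have the form~\eqref{eq:cond}, with separate parameters for every step. The
rest of the proof is unchanged.
\end{proof}

For one rule, incremental and direct proofs coincide. So Theorem~\ref{thm:main}
and its three corollaries hold for incremental polynomial termination as well.
With a second rule we can prescribe both notions at once, subject only to the
implication from the direct notion to the incremental one.

\begin{thm}
\label{thm:inc}
Let $\Pi$ and $\Pi'$ be profiles such that $\Pi'$ accepts every pair that $\Pi$
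accepts. There is a computable sequence $(\cR_n)$ of two-rule TRSs such that,
for all $n$ and all rings $D$,
\begin{enumerate}
\item[(a)]
$\cR_n$ is polynomially terminating over $D$ if and only if $\Pi$ accepts
$(n,D)$,
\item[(b)]
$\cR_n$ is incrementally polynomially terminating over $D$ if and only if
$\Pi'$ accepts $(n,D)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Sigma_n$ and $\Sigma'_n$ be the specifications that
Lemma~\ref{lem:profile} provides for $\Pi$ and $\Pi'$. Let
$\Sigma = \Sigma_n \vee \Sigma'_n$, with selector $b$. The TRS $\cR_n$ consists
of $\rho_\Sigma$ and $b^+ \to b^-$.

If $\Pi$ accepts $(n,D)$, then $\Sigma$ has a solution with $b = 1$, and
Lemma~\ref{lem:spec}(a) gives an interpretation that is compatible with both
rules. Conversely, if a strictly monotone interpretation is compatible with
both rules, then Lemma~\ref{lem:spec}(b) gives a solution with $b > 0$. So
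$b = 1$, and $\Pi$ accepts $(n,D)$.

If $\Pi'$ accepts $(n,D)$, then $\Sigma$ has a solution with $b = 0$. The
interpretation of Lemma~\ref{lem:spec}(a) is weakly compatible with
$b^+ \to b^-$ and removes $\rho_\Sigma$. The remaining rule is then handled by
raising $[b^+]$ by one. Conversely, the first interpretation of an incremental
proof is strictly monotone and weakly compatible with $\rho_\Sigma$. So
$\Sigma$ has a solution, and $\Pi$ or $\Pi'$ accepts $(n,D)$. In both cases
$\Pi'$ does.
\end{proof}

For instance, the undecidability result of~\cite{MM22} is sharpened as follows:
polynomial termination over $\NN$ is $\Sigma^0_2$-complete for two-rule TRSs
that are incrementally polynomially terminating over $\NN$.

\section{Polynomial Termination of String Rewrite Systems}
\label{sect:srs}

An SRS is a TRS all of whose symbols are unary. We write its terms as words, so
that concatenation is interpreted by composition. This section concerns direct
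termination proofs. Its starting point is that a shift of the carrier, a
familiar device~\cite{CMTU05}, makes small arguments irrelevant. We say
``eventually'' for ``for all sufficiently large real $x$''.

\begin{lem}
\label{lem:germ}
An SRS is polynomially terminating over a ring $D$ if and only if its letters
$a$ can be assigned polynomials $a_D \in D[x]$ such that, eventually,
$a_D(x) \geq x$ for all letters $a$ and $[\ell](x) > [r](x)$ for all rules
$\ell \to r$.
\end{lem}
\begin{proof}
Strict monotonicity gives $a_D(j\delta) \geq j\delta$ for all $j \in \NN$, and
compatibility gives $[\ell](j) > [r](j)$. The sign of a univariate polynomial
is eventually constant, so the conditions are necessary.

Conversely, suppose that they hold. Each $[\ell] - [r]$ is either a positive
constant in $D$ or tends to infinity. Let $\delta$ be the minimum of $1$ and
these constants. Note that $\delta = 1$ if $D = \ZZ$. Each $a_D(x) - x$ is
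eventually non-negative, and hence so is its derivative. Thus there is
$N \in \NN$ such that $a_D(x) \geq x$, $a_D'(x) \geq 1$ and
$[\ell](x) - [r](x) \geq \delta$ for all real $x \geq N$. Replace each $a_D(x)$
by $a_D(x+N) - N$. The new polynomials map $D_0$ into $D_0$ and are strictly
monotone. Every word $w$ now denotes $[w](x+N) - N$, which gives compatibility.
\end{proof}

\begin{thm}
\label{thm:chain}
Let $D$ and $E$ be rings such that $E$ solves every integer polynomial that $D$
solves. Every SRS that is polynomially terminating over $D$ is polynomially
terminating over $E$. In particular, an SRS that is polynomially terminating
over $\NN$ is polynomially terminating over every ring.
\end{thm}
\begin{proof}
The conditions of Lemma~\ref{lem:germ} concern the signs of the highest
non-zero coefficients of certain polynomials. For a fixed degree bound they
thus form a quantifier-free formula in the coefficients of the $a_D$. Now apply
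Lemma~\ref{lem:exist}.
\end{proof}

So the main theorem of~\cite{NM14} has no witness among SRSs. To see that there
are no further implications, we first show that SRSs can enforce equations
between compositions. Let $U$ be a finite set of equations between non-empty
words, which may contain the letter $\m{e}$ but not $\m{f}$ or $\m{g}$. The SRS
$\cS(U)$ consists of the two rules
\[
\m{f}\,\m{g} \to \m{g}\,\m{g}\,\m{f}, \qquad
\m{g}\,\m{e} \to \m{e}\,\m{e}\,\m{g}
\]
from~\cite{NM14}, together with $\m{e}\,\m{f}\,u \to \m{f}\,v$ and
$\m{e}\,\m{f}\,v \to \m{f}\,u$ for each equation $u = v$ in $U$. A
\emph{model} of $U$ over $D$ assigns polynomials $a_D \in D[x]$, eventually at
least $x$, to $\m{e}$ and the letters of $U$. It must satisfy $[u] = [v]$ for
all equations, and $\m{e}_D(x) = x + \mu$ for some $\mu > 0$.

\begin{lem}
\label{lem:words}
If $U$ has a model over $D$ with $\mu = 1$, then $\cS(U)$ is polynomially
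terminating over $D$. If $\cS(U)$ is polynomially terminating over $D$, then
$U$ has a model over $D$.
\end{lem}
\begin{proof}
For the first claim, add $\m{f}_D(x) = x^2$ and $\m{g}_D(x) = 3x + 5$. The
difference of the two sides is $30x + 5$ for the first rule and $1$ for all
others, so Lemma~\ref{lem:germ} applies.

For the second claim, take polynomials as in Lemma~\ref{lem:germ}. Comparing
degrees in the first two rules shows that $\m{g}_D$ and $\m{e}_D$ are linear,
say with slopes $\lambda, \sigma \geq 1$. The second rule gives
$\lambda\sigma \geq \sigma^2\lambda$, so $\m{e}_D(x) = x + \mu$ with
$\mu \geq 0$. That rule now reads $(\lambda - 2)\mu > 0$. Hence $\mu > 0$ and
$\lambda > 2$. If $\m{f}_D$ were linear, the first rule would give
$\lambda \geq \lambda^2$. So the derivative of $\m{f}_D$ tends to infinity.

For an equation $u = v$ in $U$, the two associated rules say that
$|\m{f}_D([u]) - \m{f}_D([v])| < \mu$ eventually. Both $[u]$ and $[v]$ tend to
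infinity. By the mean value theorem, the polynomial $[u] - [v]$ tends to zero,
and so it is zero.
\end{proof}

A \emph{power system} is a finite set of conditions of the four kinds shown on
the left of Table~\ref{tab:words}, in variables that range over $D_1$. Here
$\mathrm{pow}(u,v,u',v')$ means that $v = u^j$ and $v' = (u')^j$ for a common
integer $j \geq 1$. We translate a power system into a set $U$ of word
equations as shown in the table. Each variable $v$ has two letters $\m{t}_v$
and $\m{k}_v$, and each $\mathrm{pow}$ condition has its own letter $\m{h}$.

\begin{table}[tb]
\centering
\fbox{\begin{tabular}{l@{\qquad}l}
each variable $v$ &
$\m{t}_v\,\m{e} = \m{e}\,\m{t}_v$, \quad $\m{k}_v\,\m{e} = \m{t}_v\,\m{k}_v$
\\[1ex]
$v = 1$ & $\m{t}_v = \m{e}$ \\
$u + v = w$ & $\m{t}_u\,\m{t}_v = \m{t}_w$ \\
$u \cdot v = w$ & $\m{k}_u\,\m{t}_v = \m{t}_w\,\m{k}_u$ \\
$\mathrm{pow}(u,v,u',v')$ &
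$\m{h}\,\m{k}_u = \m{k}_v\,\m{h}$, \quad
$\m{h}\,\m{k}_{u'} = \m{k}_{v'}\,\m{h}$
\end{tabular}}
\caption{From power systems to word equations.}
\label{tab:words}
\end{table}

\begin{lem}
\label{lem:power}
A power system is solvable in $D_1$ if and only if the associated SRS $\cS(U)$
is polynomially terminating over $D$.
\end{lem}
\begin{proof}
We use Lemma~\ref{lem:words}. Given a solution, interpret $\m{e}$, $\m{t}_v$,
$\m{k}_v$ and $\m{h}$ by $x + 1$, $x + v$, $vx$ and the appropriate power
$x^j$. This is a model with $\mu = 1$.

Conversely, take a model. The first equation for $v$ says that
$[\m{t}_v](x) - x$ has period $\mu$. So $[\m{t}_v](x) = x + c_v\mu$ for a real
number $c_v$. The second says that $[\m{k}_v](x) - c_v x$ has period $\mu$ and
is thus constant. Since $[\m{k}_v] \in D[x]$ is eventually at least $x$, we get
$c_v \in D_1$. The equations in the next three lines of the table give
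$c_v = 1$, $c_u + c_v = c_w$ and $c_u c_v = c_w$, respectively. In the last
line, comparing leading coefficients gives $c_v = c_u^j$ and
$c_{v'} = c_{u'}^j$ with $j = \deg \m{h}_D \geq 1$. So the numbers $c_v$ form a
solution.
\end{proof}

\begin{thm}
\label{thm:srs}
Let $W_1,\dots,W_k \subseteq \NN$ be r.e.\ sets and let $T_1,\dots,T_k$ be
integer polynomials. There is a computable sequence $(\cS_n)$ of SRSs such that
$\cS_n$ is polynomially terminating over a ring $D$ if and only if, for some
$i$, we have $n \in W_i$ and $D$ solves $T_i$.
\end{thm}
\begin{proof}
As in the proof of Theorem~\ref{thm:enum}, we compute from $n$ arithmetic terms
$p_i$ and $q_i$ such that $n \in W_i$ if and only if $|p_i| = |q_i|$ for some
positive integer arguments. We use disjoint variables for different $i$.

We build a power system with a variable $v_s$ for the term $s = \m{1}$ and for
each subterm $s$ of these terms. The conditions $o = 1$ and
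$o + o = v_{\m{1}}$, with a further variable $o$, make $v_{\m{1}}$ equal to
$2$. For the other subterms we add
\begin{align*}
&\mathrm{pow}(v_{\m{1}},v_s,v_{\m{1}},v_s) &&\text{if $s$ is a variable,} \\
&v_{s'} \cdot v_{s''} = v_s &&\text{if $s = s' \oplus s''$,} \\
&\mathrm{pow}(v_{\m{1}},v_{s''},v_{s'},v_s) &&\text{if $s = s' \otimes s''$.}
\end{align*}
By induction on $s$, the solutions over any ring are exactly the assignments
$v_s = 2^{|s|}$ that arise from positive integer values of the term variables.
Finally, take fresh tuples $\vec{w}_i$ of variables and add the equation
\[
\prod_{i=1}^k \Bigl( (v_{p_i} - v_{q_i})^2 + T_i(\vec{w}_i - \vec{1})^2 \Bigr)
= 0.
\]
To put it into the required form, expand it, move the negative terms to the
right, add $1$ to both sides and name all subterms. The equality of the two
sides is written as $u \cdot o = w$. The resulting power system is solvable in
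$D_1$ exactly under the condition in the theorem. Now apply
Lemma~\ref{lem:power}.
\end{proof}

\begin{cor}
\label{cor:srs}
\leavevmode
\begin{enumerate}
\item[(a)]
For SRSs, polynomial termination over a ring $D$ implies polynomial termination
over a ring $E$ if and only if $E$ solves every integer polynomial that $D$
solves.
\item[(b)]
Three sets $A$, $B$ and $C$ are the index sets of a computable sequence of SRSs
if and only if they are r.e.\ and $A \subseteq B \subseteq C$.
\item[(c)]
Polynomial termination of SRSs is undecidable over every ring. Over each of
$\NN$, $\QQ$ and $\RR$ it is $\Sigma^0_1$-complete.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from Theorems~\ref{thm:chain} and~\ref{thm:srs}, with $k = 1$
and $W_1 = \NN$. In (b), the index sets form a chain by
Theorem~\ref{thm:chain}. The sets $B$ and $C$ are r.e.\ by
Corollary~\ref{cor:re}. The set $A$ is r.e.\ because the conditions of
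Lemma~\ref{lem:germ} are decidable for given integer polynomials. For the
converse, apply Theorem~\ref{thm:srs} to the sets $A$, $B$, $C$ and the
polynomials $x$, $2x - 1$, $x^2 - 2$. For (c), the upper bounds follow from
(b). The lower bounds follow from Theorem~\ref{thm:srs} with $k = 1$, $T_1 = x$
and a $\Sigma^0_1$-complete set $W_1$.
\end{proof}

\section{Concluding Remarks}
\label{sect:concl}

We have compared polynomial interpretations over all subrings of the reals.
Among dense rings, termination proving power is governed by the solvability of
polynomial equations. The integers stand apart, because only over $\NN$ does
the universal quantifier in the compatibility condition resist elimination.
This makes polynomial termination over $\NN$ complete for $\Sigma^0_2$. String
rewrite systems cannot exploit that quantifier, and for them the integers are
the weakest ring.

For automated termination analysis, Theorem~\ref{thm:enum} means that every
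sound tool misses infinitely many TRSs that are polynomially terminating over
$\NN$, whatever techniques it implements. The obstacle is not the search for an
interpretation, since the quadratic interpretation of Lemma~\ref{lem:pt} serves
for all the examples.

Two questions remain open. We do not know whether the eleven rules in
Theorem~\ref{thm:enum} can be reduced to one. And although
Corollary~\ref{cor:srs} settles all implications between rings for SRSs, we do
not have a description, like Corollary~\ref{cor:class}, of all classes of rings
that SRSs realize.

\end{document}
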